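\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}

\title{A Direct Convergence Proof for Distributed Nash Equilibrium Seeking via the Alternating Direction Method of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the inexact-ADMM algorithm of Salehisadaghiani, Shi and Pavel, by which players who communicate only with their neighbours compute a Nash equilibrium with fixed step-sizes. We give a short, self-contained proof of their convergence theorem, with the same constants. One telescoping sum shows that the squared distances to the equilibrium are summable, so no analysis of fixed points, limit points or dual limits is required. A separate argument based on the same two inequalities shows that the condition on the proximal parameters can be dropped, and that convergence is linear.
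\end{abstract}

\section{Introduction}

We study Nash equilibrium (NE) seeking under partial-decision information. Each of $N$ players faces the problem
\begin{equation}\label{game}
\underset{x_i\in\Omega_i}{\text{minimize}}\quad J_i(x_i,x_{-i}),
\end{equation}
but cannot observe the actions $x_{-i}$ of the others. It keeps an estimate of them instead, and revises it by talking to its neighbours in a graph. \citet{SSP} designed for this setting an inexact version of the \emph{Alternating Direction Method of Multipliers} (ADMM). Their main result (Theorem~1 there) states that in a strongly monotone game all estimates converge to the NE, provided that a consensus gain $c_0$ and proximal parameters $\beta_i$ exceed explicit thresholds.

Their proof first shows that the \emph{increments} of the primal-dual iterates are square-summable. This does not by itself give convergence. The proof therefore also characterizes the fixed points of the algorithm, isolates a bounded component of the dual sequence, extracts a convergent subsequence, and repeats the Lyapunov analysis around its limit. \emph{We show directly that the errors are square-summable, which makes these four steps unnecessary.} The complete proof consists of Lemmas~\ref{energy} and~\ref{gamelemma} and the few lines under Theorem~\ref{main}. Its tools are the projection inequality, the Cauchy--Schwarz inequality and completion of a square.

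\medskip
\noindent\textbf{\emph{Related Works.}}
The closest work is \citet{SSP}, which contains the only earlier proof of this theorem known to us. We keep their Lyapunov function. Our Lemma~\ref{gamelemma} is a condensed, two-point form of the computation behind their restricted monotonicity lemma, an idea that goes back to \citet{GP}. Limit-point arguments are also used for the earlier ADMM of \citet{SP}, under cocoercivity, and for the recent relaxed ADMM of \citet{JSX}, which handles shared constraints under different parameter conditions. \citet{Pavel} analyzes another primal-dual algorithm by operator splitting and restricted cocoercivity.

Direct error estimates are known for algorithms \emph{without} dual variables. The model is the classical analysis of the projection method \citep[Theorem~12.1.2]{FP}, carried over to partial-decision information by \citet{TSN} and \citet{BG}. We borrow this estimate, as well as the matrix notation of \citet{TSN}. Our observation is that the estimate survives the dual update of ADMM, and that it yields exactly the step-size condition of \citet{SSP}.

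On the rate of convergence, \citet{SSP} give $o(1/k)$ bounds for two residuals. \citet{BBG} obtain a linear rate, under a condition on the gain alone, for a proximal best-response method in which each player solves an optimization problem at every step. Theorem~\ref{rate} gives a guarantee of the same kind for the inexact ADMM. Its proof bounds the dual error by primal errors, as is usual for ADMM in distributed optimization \citep{SLYWY}.

Section~2 describes the game, and Section~3 the algorithm and its energy inequality. Section~4 proves the convergence theorem and then turns to the rate. Section~5 concludes. The appendix is needed only for Theorem~\ref{rate}.

\subsection{Notations and Background}

Vectors carry the Euclidean norm, and $\one\in\R^N$ is the vector of ones. On $\R^{N\times N}$ we use $\ip{X}{Y}=\operatorname{tr}(X^TY)$ and the associated norm $\|X\|$. For symmetric $M\succeq0$ we write $\|X\|_M^2=\ip{MX}{X}$. The vector of diagonal entries of $X$ is $\diag X$, and $\Diag v$ is the diagonal matrix with diagonal $v$. The projection $T_C$ onto a closed interval $C$ satisfies
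\begin{equation}\label{proj}
(T_C\{s\}-s)(T_C\{s\}-t)\le0\qquad\forall s\in\R,\ t\in C.
\end{equation}

For a connected undirected graph on $N\ge2$ vertices, let $N_i$ be the set of neighbours of $i$, $D=\Diag([|N_i|]_i)$ the degree matrix, $d^*$ the largest degree, $L$ the Laplacian, and $\lambda_2>0$ its smallest nonzero eigenvalue. Then
\begin{equation}\label{lap}
L\one=0,\qquad 0\preceq\lambda_2\big(I-\tfrac1N\one\one^T\big)\preceq L\preceq2D\preceq2d^*I.
\end{equation}
Here $L\preceq 2D$ holds because $v^T(2D-L)v$ is the sum of $(v_i+v_j)^2$ over the edges.

\section{Problem Statement}

Player $i\in\{1,\dots,N\}$, $N\ge2$, has an action set $\Omega_i\subset\R$ and a cost $J_i:\R^N\to\R$. Let $\Omega=\prod_i\Omega_i$.

\begin{definition}
A profile $x^*\in\Omega$ is a NE of \eqref{game} if $J_i(x_i^*,x_{-i}^*)\le J_i(x_i,x_{-i}^*)$ for all $i$ and all $x_i\in\Omega_i$.
\end{definition}

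Our assumptions are those of \citet{SSP}, except that the action sets need not be bounded.

\begin{assumption}\label{A1}
Each $\Omega_i$ is non-empty, closed and convex. Each $J_i$ is continuous, and is convex and $C^1$ in $x_i$.
\end{assumption}

\begin{assumption}\label{A2}
For some $\mu,\theta_0>0$, the pseudo-gradient $F(x)=[\nabla_iJ_i(x)]_i$, where $\nabla_i=\partial/\partial x_i$, satisfies for all $x,y\in\R^N$
\[
(x-y)^T(F(x)-F(y))\ge\mu\|x-y\|^2,\qquad\|F(x)-F(y)\|\le\theta_0\|x-y\|.
\]
\end{assumption}

\begin{assumption}\label{A3}
The players communicate over a connected undirected graph.
\end{assumption}

Under Assumption~\ref{A1}, a point $x^*\in\Omega$ is a NE if and only if
\begin{equation}\label{VI}
F(x^*)^T(x-x^*)\ge0\qquad\forall x\in\Omega,
\end{equation}
and under Assumption~\ref{A2} exactly one such point exists \citep[Proposition~1.4.2 and Theorem~2.3.3]{FP}. From now on $x^*$ denotes this point. No other cited result is used in the proofs.

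\section{Distributed Inexact-ADMM Algorithm}

Player $i$ stores a dual variable $w^i\in\R^N$ and a vector $x^i=(x_i^i,x_{-i}^i)\in\R^N$, made of its own action and its estimates of the other actions. The parameters are $c,c_0>0$ and $\beta_i\ge0$. Set $\bar c=c+c_0$ and $\alpha_i=\beta_i+2\bar c|N_i|$.

\medskip
\noindent\textbf{Algorithm 1} \citep{SSP}. Start from any $x^i(0)$ with $x_i^i(0)\in\Omega_i$, and from $w^i(0)=0$. For $k\ge0$, player $i$ computes
\begin{align}
w^i(k+1)&=w^i(k)+c\sum_{j\in N_i}\big(x^i(k)-x^j(k)\big),\label{wstep}\\
x_i^i(k+1)&=T_{\Omega_i}\Big\{\alpha_i^{-1}\Big[\beta_ix_i^i(k)+\bar c\sum_{j\in N_i}\big(x_i^i(k)+x_i^j(k)\big)-w_i^i(k+1)-\nabla_iJ_i(x^i(k))\Big]\Big\},\label{astep}\\
x_{-i}^i(k+1)&=\alpha_i^{-1}\Big[\beta_ix_{-i}^i(k)+\bar c\sum_{j\in N_i}\big(x_{-i}^i(k)+x_{-i}^j(k)\big)-w_{-i}^i(k+1)\Big].\label{estep}
\end{align}

For a matrix $X$ with rows $x^1,\dots,x^N$, the \emph{extended pseudo-gradient} is $\bF(X)=[\nabla_iJ_i(x^i)]_i$. Thus $\bF(\one y^T)=F(y)$. Let $X_k$ and $W_k$ have rows $x^i(k)$ and $w^i(k)$, and define the error, its increment and its running sum by
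\[
E_k=X_k-\one x^{*T},\qquad\Delta_k=E_{k+1}-E_k,\qquad S_k=E_0+\dots+E_k.
\]
With $B=\Diag([\beta_i]_i)$, let
\[
P=\Diag([\alpha_i]_i)=B+2\bar cD,\qquad H=P-cL.
\]
By \eqref{lap}, $H\succeq2c_0D\succ0$.

Since $LX_k=LE_k$, step \eqref{wstep} gives $W_{k+1}=cLS_k$. The square brackets in \eqref{astep} and \eqref{estep} are then the entries of $PX_k-\bar cLE_k-cLS_k-\Diag\bF(X_k)$. Subtracting this matrix from $PX_{k+1}$, we see from \eqref{estep} that
\begin{equation}\label{R}
R_k:=P\Delta_k+\bar cLE_k+cLS_k+\Diag\bF(X_k)\quad\text{is diagonal.}
\end{equation}
Its $i$-th diagonal entry is $\alpha_i(T_{\Omega_i}\{s\}-s)$, where $s$ is the number projected in \eqref{astep}.

\begin{lemma}\label{energy}
Under Assumptions~\ref{A1}--\ref{A3}, let
\[
V_k=\|E_k\|_H^2+c\|S_k\|_L^2,\qquad G_k=\Diag\big(\bF(X_k)-F(x^*)\big)+c_0LE_k.
\]
Then $V_k-V_{k+1}\ge\|\Delta_k\|_H^2+2\ip{G_k}{E_{k+1}}$ for all $k\ge0$.
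\end{lemma}

\begin{proof}
By \eqref{proj} with $t=x_i^*$, we have $\ip{R_k}{E_{k+1}}\le0$. By \eqref{VI} with $x=\diag X_{k+1}$, we have $\ip{\Diag F(x^*)}{E_{k+1}}\ge0$. Subtracting, and using $P=H+cL$, gives
\[
\ip{H\Delta_k+cLS_{k+1}+G_k}{E_{k+1}}\le0.
\]
Now expand $V_k$ using $E_k=E_{k+1}-\Delta_k$ and $S_k=S_{k+1}-E_{k+1}$:
\begin{align*}
V_k-V_{k+1}&=\|\Delta_k\|_H^2+c\|E_{k+1}\|_L^2-2\ip{H\Delta_k+cLS_{k+1}}{E_{k+1}}\\
&\ge\|\Delta_k\|_H^2+2\ip{G_k}{E_{k+1}}.\qedhere
\end{align*}
\end{proof}

\section{Convergence Analysis}

The remaining hypothesis of \citet{SSP} concerns $\bF$.

\begin{assumption}\label{A4}
For some $\theta>0$, $\|\bF(X)-\bF(Y)\|\le\theta\|X-Y\|$ for all $X,Y\in\R^{N\times N}$.
\end{assumption}

Strong monotonicity is used through the following comparison with a consensus matrix $\one y^T$.

\begin{lemma}\label{gamelemma}
Let Assumptions~\ref{A1}--\ref{A4} hold. For $X,X'\in\R^{N\times N}$ and $y\in\R^N$, set $u=\|y-x^*\|$, $a=\|X-\one y^T\|$ and $b=\|X'-\one y^T\|$. Then
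\[
\big(\bF(X)-F(x^*)\big)^T(\diag X'-x^*)\ge\mu u^2-(\theta a+\theta_0b)u-\theta ab.
\]
\end{lemma}

\begin{proof}
The left side is $(f+r)^T\big((y-x^*)+z\big)$, where $f=F(y)-F(x^*)$, $r=\bF(X)-\bF(\one y^T)$ and $z=\diag(X'-\one y^T)$. We have $f^T(y-x^*)\ge\mu u^2$. Apply Cauchy--Schwarz to the other three products, with $\|f\|\le\theta_0u$, $\|r\|\le\theta a$ and $\|z\|\le b$.
\end{proof}

The constants of \citet{SSP} are
\[
c_{\min}=\frac1{\lambda_2}\Big(\frac{(\theta+\theta_0)^2}{4\mu}+\theta\Big),\qquad
\Psi=\begin{bmatrix}\frac\mu N&-\frac{\theta+\theta_0}{2\sqrt N}\\[3pt]-\frac{\theta+\theta_0}{2\sqrt N}&c_0\lambda_2-\theta\end{bmatrix},
\]
together with $\bar\mu=\lambda_{\min}(\Psi)$ and $\bar\theta=\theta+2c_0d^*$. The inequality $c_0>c_{\min}$ says that $\det\Psi>0$, so it gives $\bar\mu>0$. Evaluating the quadratic form of $\Psi$ at $(\sqrt Nu,a)$ yields
\begin{equation}\label{q}
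q(u,a):=\mu u^2-(\theta+\theta_0)ua+(c_0\lambda_2-\theta)a^2\ge\bar\mu\,(Nu^2+a^2).
\end{equation}

\begin{theorem}[\citealp{SSP}, Theorem~1]\label{main}
Let Assumptions~\ref{A1}--\ref{A4} hold, and let $c>0$ and $c_0>c_{\min}$. Suppose that
\begin{equation}\label{cond}
h:=\lambda_{\min}(B+2\bar cD-cL)>\frac{\bar\theta^2}{2\bar\mu}.
\end{equation}
Then the iterates of Algorithm~1 satisfy $x^i(k)\to x^*$ for every player $i$.
\end{theorem}

\begin{proof}
In Lemma~\ref{gamelemma} take $X=X'=X_k$, and let $y$ be the mean of the rows of $X_k$. Then $b=a$ and $\|E_k\|^2=Nu^2+a^2$, while $\|E_k\|_L^2\ge\lambda_2a^2$ by \eqref{lap}. Hence
\[
\ip{G_k}{E_k}\ge q(u,a)\ge\bar\mu\|E_k\|^2.
\]
Also $\|G_k\|\le\bar\theta\|E_k\|$, by Assumption~\ref{A4} and \eqref{lap}. Since $H\succeq hI$, Lemma~\ref{energy} and completion of the square in $\Delta_k$ give
\begin{align}
V_k-V_{k+1}&\ge h\|\Delta_k\|^2+2\ip{G_k}{\Delta_k}+2\ip{G_k}{E_k}\notag\\
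&\ge2\ip{G_k}{E_k}-\frac{\|G_k\|^2}{h}\ \ge\ \Big(2\bar\mu-\frac{\bar\theta^2}{h}\Big)\|E_k\|^2.\label{descent}
\end{align}
The last coefficient is positive by \eqref{cond}, and $V_k\ge0$. Summing over $k$ gives $\sum_k\|E_k\|^2<\infty$, so $E_k\to0$.
\end{proof}

\begin{remark}
The two proofs part ways at \eqref{descent}. \citet{SSP} bound $\ip{G_k}{\Delta_k}$ so as to cancel the term $\bar\mu\|E_k\|^2$, and are left with a multiple of the squared increment. We cancel the increment and are left with a multiple of the squared error. The dual part of $V_k$ then only has to be nonnegative, and there is no limit to identify.
\end{remark}

\subsection{Convergence Rate Analysis}

The proof of Theorem~\ref{main} is complete. This subsection adds a stronger conclusion. If Lemma~\ref{gamelemma} is applied to two consecutive iterates, with $y$ their common mean, condition \eqref{cond} is no longer needed. All constants below are independent of $k$ and of the initial point.

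\begin{lemma}\label{twostep}
Let Assumptions~\ref{A1}--\ref{A4} hold, and let $c>0$, $c_0>c_{\min}$ and $\beta_i\ge0$. There are a constant $\varepsilon>0$ and numbers $\widetilde V_k\in[0,2V_k]$ such that, for all $k\ge0$,
\[
\widetilde V_k-\widetilde V_{k+1}\ge\varepsilon\big(\|E_k\|^2+\|E_{k+1}\|^2\big).
\]
\end{lemma}

The proof is in Appendix~\ref{app}.

\begin{theorem}\label{rate}
Let Assumptions~\ref{A1}--\ref{A4} hold. For all $c>0$, $c_0>c_{\min}$ and $\beta_i\ge0$, there are constants $K>0$ and $\rho\in(0,1)$ such that the iterates of Algorithm~1 satisfy
\[
\|E_k\|^2\le K\rho^k\|E_0\|^2\qquad\forall k\ge0.
\]
\end{theorem}

\begin{proof}
By \eqref{R}, the matrix $W_{k+1}=cLS_k$ agrees off the diagonal with $-P\Delta_k-\bar cLE_k$. Its columns sum to zero, because $\one^TL=0$, and this determines its diagonal. So $W_{k+1}$ is a fixed linear function of $(E_k,E_{k+1})$. Since $\lambda_2L\preceq L^2$, we have $c\|S_k\|_L^2\le\|W_{k+1}\|^2/(c\lambda_2)$. Therefore, for some constant $C>\varepsilon$,
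\[
\widetilde V_k\le2V_k\le C\big(\|E_k\|^2+\|E_{k+1}\|^2\big).
\]
Lemma~\ref{twostep} now gives $\widetilde V_{k+1}\le\rho\widetilde V_k$ with $\rho=1-\varepsilon/C$, and then
\[
\varepsilon\|E_k\|^2\le\widetilde V_k\le2\rho^kV_0=2\rho^k\|E_0\|_P^2.
\]
Take $K=2\max_i\alpha_i/\varepsilon$.
\end{proof}

\begin{remark}
The zero column sums of the dual variable are used by \citet{SSP} at fixed points and by \citet{JSX} at limit points. Here they are used at every iterate. The two residuals in Theorem~2 of \citet{SSP} equal $\|E_k\|_L^2$ and $\|\Delta_{k-1}\|_H^2$, so both decay geometrically.
\end{remark}

\begin{remark}
Condition \eqref{cond} can be very restrictive. Since $\bar\mu\le\mu/N$, $\bar\theta\ge2c_0d^*$ and $h\le\max_i\alpha_i$, it forces
\[
\max_i\beta_i>2N(c_0d^*)^2/\mu-2\bar cd^*.
\]
The first Nash--Cournot example of \citet{SSP} has $N=20$, $d^*=3$, $\mu\approx1$, $c=1$ and $c_{\min}\approx22.5$, so this bound exceeds $10^5$. Theorem~\ref{rate} allows $\beta_i=0$.
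\end{remark}

\section{Conclusions}

The convergence theorem of \citet{SSP} follows by summing the single inequality \eqref{descent}. The two lemmas behind it also lead to linear convergence whenever $c_0>c_{\min}$, whatever the other parameters are. We have not examined whether the threshold $c_{\min}$ can be lowered.

\appendix
\section{Proof of Lemma~\ref{twostep}}\label{app}

Comparing diagonal entries in \eqref{lap} gives $|N_i|\ge\lambda_2(1-1/N)\ge\lambda_2/2$. Since $H\succeq2c_0D$ and $2D\succeq L$, we obtain
\begin{equation}\label{Hlow}
H\succeq c_0\lambda_2I,\qquad H\succeq c_0L.
\end{equation}

Fix $k$, and let $y$ be the mean of the $2N$ rows of $X_k$ and $X_{k+1}$. Put $U=X_k-\one y^T$ and $U'=X_{k+1}-\one y^T$, and let $u=\|y-x^*\|$, $a=\|U\|$ and $b=\|U'\|$. Then $U'-U=\Delta_k$, the columns of $U'+U$ sum to zero, and
\[
4\ip{LE_k}{E_{k+1}}=4\ip{LU}{U'}=\|U'+U\|_L^2-\|\Delta_k\|_L^2.
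\]
By \eqref{Hlow}, \eqref{lap} and the parallelogram law,
\begin{align*}
\|\Delta_k\|_H^2+2c_0\ip{LE_k}{E_{k+1}}
&\ge\tfrac12\|U'-U\|_H^2+\tfrac{c_0}2\|U'+U\|_L^2\\
&\ge\tfrac{c_0\lambda_2}2\big(\|U'-U\|^2+\|U'+U\|^2\big)=c_0\lambda_2(a^2+b^2).
\end{align*}
Insert this in Lemma~\ref{energy}, apply Lemma~\ref{gamelemma} with $X=X_k$ and $X'=X_{k+1}$, and use $2ab\le a^2+b^2$. With $\gamma=c_0\lambda_2-\theta>0$, the result is
\begin{equation}\label{ab}
V_k-V_{k+1}\ge2\mu u^2-2(\theta a+\theta_0b)u+\gamma(a^2+b^2).
\end{equation}

If $\theta=\theta_0$, the right side is $q(u,a)+q(u,b)$. In general we correct the weights of $a^2$ and $b^2$ by a telescoping term. Let $m_k$ be the mean of the rows of $X_k$, and set
\[
\sigma_k=\|X_k-\one m_k^T\|^2,\qquad\tau=\frac{\theta_0-\theta}{\theta_0+\theta}\in(-1,1),\qquad\widetilde V_k=V_k-\tau\gamma\sigma_k.
\]
By \eqref{Hlow}, $\gamma\sigma_k\le c_0\lambda_2\|E_k\|^2\le V_k$, so $\widetilde V_k\in[0,2V_k]$. Next,
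\[
a^2=\sigma_k+N\|m_k-y\|^2,\qquad b^2=\sigma_{k+1}+N\|m_{k+1}-y\|^2.
\]
As $y$ is the midpoint of $m_k$ and $m_{k+1}$, it follows that $\sigma_{k+1}-\sigma_k=b^2-a^2$. Adding $\tau\gamma$ times this identity to \eqref{ab} gives
\begin{align*}
\widetilde V_k-\widetilde V_{k+1}&\ge2\mu u^2-2(\theta a+\theta_0b)u+\gamma\big((1-\tau)a^2+(1+\tau)b^2\big)\\
&=(1-\tau)\,q(u,a)+(1+\tau)\,q(u,b).
\end{align*}
Finally, the triangle inequality gives $\|E_k\|^2\le2(Nu^2+a^2)$ and $\|E_{k+1}\|^2\le2(Nu^2+b^2)$. By \eqref{q}, the lemma holds with $\varepsilon=(1-|\tau|)\bar\mu/2$. \qed

\end{document}
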